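# INTEGRAL FUNCTIONALS OF A BOUNDED DENSITY: HOW THE RATE DEPENDS ON THE BASIS

Claude

*Autonomous unpublished manuscript*

Laurent (1996) bounded the risk of estimating $\int f^2\psi$, for a bounded density in an ellipsoid, in terms of the semi-axes alone. We ask whether the minimax rate depends on the basis. For every uniformly bounded orthonormal system starting with the constant function, $\int f^2$ can be estimated at the rate $n^{-1/2}$ if and only if the $m$th semi-axis is $O(m^{-1/4})$. Below this threshold the rate does depend on the system, and even on its ordering. For a symmetric set of characters of a compact abelian group, a single polynomial rate holds for all orderings and all polynomially decreasing semi-axes if and only if the set is $p$-Sidon for some $p<2$. For bounded densities on $\{-1,1\}^N$ with interactions of order at most a fixed $k\ge2$, we find the minimax risk of integral functionals with a smooth, strongly convex integrand, up to constants independent of $n$ and $N$.

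*Key words and phrases.* Quadratic functionals, entropy, ellipsoids, projection methods, Sidon sets, Walsh expansions.

**1. Introduction.** We observe $n$ independent draws from a density $f$ relative to a known probability measure $\mu$, and we wish to estimate $T(f)=\int\phi(f(x),x)\,d\mu(x)$. For $\int f^2$ and densities of smoothness $\sigma$ on the line, Bickel and Ritov (1988) found the rate $n^{-1/2}$ when $\sigma\ge\frac14$ and the rate $n^{-4\sigma/(1+4\sigma)}$ otherwise. Laurent (1996) obtained the same upper bound for bounded densities in any ellipsoid with semi-axes $m^{-\sigma}$, whatever the orthonormal basis. For the Fourier basis in its usual order, she deduced its optimality from Birgé and Massart (1995).

Later work has treated other functionals and other smoothness classes [see Kerkyacharian and Picard (1996), Singh, Sriperumbudur and Póczos (2018), Han, Jiao, Weissman and Wu (2020) and Goldenshluger and Lepski (2022)]. It does not seem to have been asked whether Laurent's bound is optimal in the generality in which it is stated. For an ellipsoid in Gaussian white noise the question does not arise, since all bases are equivalent. A bounded density, however, must also lie in a ball of $\mathbb L^\infty$, and the intersection of this ball with the ellipsoid depends on the basis.

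We give three answers.

1. *The critical value $\frac14$ is the same for all uniformly bounded systems, but the rate below it is not* (Theorem 1 and Corollary 1). After reordering the trigonometric basis, the rate becomes $\sqrt{\log n/n}$ for every $\sigma<\frac14$.

2. *For characters, we determine when boundedness can replace smoothness* (Theorem 2). The exponent $4\sigma/(1+4\sigma)$ tends to zero with $\sigma$. The true exponent, in the worst ordering, stays away from zero if and only if the set of characters is $p$-Sidon for some $p<2$.

3. *For binary data with interactions of fixed order $k\ge2$, we find the exact rate* (Theorem 3). For a smooth, strongly convex integrand and $N$ variables, the minimax risk has order
$$\frac1{\sqrt n}+\min\Bigg\{1,\ \frac{N^{k/2}}n,\ \Big(\frac{\sqrt{\log N}}n\Big)^{2/(k+3)}+\sqrt{\frac{\log N}n}\Bigg\}.$$
On the corresponding ellipsoids a second critical value appears, namely $\sigma=1/(2k+2)$.

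The closest earlier work comes from learning theory. Eskenazis and Ivanisvili (2022) combined thresholding with the Bohnenblust–Hille inequality to learn a bounded polynomial of degree $k$ with squared error of order $(\log N/n)^{1/(k+1)}$ [see also Eskenazis, Ivanisvili and Streck (2023)]. Their argument gives that rate for $\int f^2$, and it is the easy half of our Theorem 2. The other half shows that an inequality of Bohnenblust–Hille type is *necessary*. For functionals, Theorem 3 raises the exponent $1/(k+1)$ to the optimal $2/(k+3)$.

Several of our tools are classical. Sparse priors and data-driven choices of coordinates are used in the Gaussian model by Laurent and Massart (2000), Baraud (2002) and Cai and Low (2005). Scans over subsets, with the matching overlap computations, appear in Butucea and Ingster (2013). The proof of Theorem 2 uses random polynomials as in Kahane (1985) and a lemma of Chang (2002).

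Sections 2 and 3 contain the results and Section 4 the proofs. A standard reduction to testing is recalled in the Appendix.

**2. Estimation of $\int f^2\psi$.** Integrals and norms refer to $\mu$. We write $x\lesssim y$ for $x\le Cy$, and $x\approx y$ when also $y\lesssim x$. Constants may depend on the fixed parameters of the problem, but never on $n$, $m$, $N$ or $f$.

Fix $0\le b_0<1<b_1$. Let $p_0=1,p_1,p_2,\dots$ be a real orthonormal system, complete or not, with $\|p_i\|_\infty\le A$. Let $1\ge c_1\ge c_2\ge\cdots>0$ tend to zero, and set
$$\mathscr F=\Big\{f=1+\sum_{i\ge1}a_ip_i;\ \sum_{i\ge1}a_i^2/c_i^2\le1,\ b_0\le f\le b_1\Big\},$$
$$R_n(T,\mathscr F)=\inf_{\hat T}\sup_{f\in\mathscr F}\big[E_f(\hat T-T(f))^2\big]^{1/2}.$$
For a bounded function $\psi$, let $\theta_\psi=\int f^2\psi$, and let $\theta=\int f^2$.

For a finite set $M$ of indices, $S_M$ is the projection on the span of $(p_i)_{i\in M}$. Laurent (1996, Section 4.1) proves the following about her $U$-statistic $\hat\theta_M$, for any orthonormal system, any $f\le b_1$ and $n\ge2$:
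$$E\hat\theta_M-\theta_\psi=-\int(f-S_Mf)^2\psi,\qquad \operatorname{Var}\hat\theta_M\lesssim\|\psi\|_\infty^2\Big(\frac1n+\frac{|M|}{n^2}\Big).\tag{2.1}$$
When $\psi=1$, with $V(f)=4[\int f^3-(\int f^2)^2]$ the nonparametric information bound, she also proves
$$|n\operatorname{Var}\hat\theta_M-V(f)|\lesssim|M|/n+\|f-S_Mf\|_2.\tag{2.2}$$

Our lower bounds hold for bounded measurable integrands satisfying the following condition. Derivatives of $\phi$ are always taken in the first variable.

H1. For some $0<\kappa\le\min(\frac12,1-b_0,b_1-1)$, the functions $\phi(\cdot,x)$ have two continuous derivatives on $[1-\kappa,1+\kappa]$, bounded uniformly in $x$, and $\phi''\ge\kappa$ there.

This covers $\theta_\psi$ when $\inf\psi>0$.

2.1. *Uniformly bounded systems.* Every small $\ell_1$ ball of coefficients gives bounded densities. The quantity which describes the intersection of such a ball with the ellipsoid is
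$$\delta_n=\max_{m\ge1}\ \min(c_m^2,u_m),\qquad\text{where } u_m=\sqrt{\frac{\log(1+m/n)}n}.$$

THEOREM 1. (i) *Under* H1, $R_n(T,\mathscr F)\gtrsim n^{-1/2}+\delta_n$.

(ii) *Suppose that $\sum|a_i|^p\le B$ for all $f\in\mathscr F$, where $1\le p<2$. Then, for bounded $\psi$ and every $m\ge0$,*
$$R_n(\theta_\psi,\mathscr F)\lesssim n^{-1/2}+c_{m+1}^2+\Big(\frac{\log(e+m/n)}n\Big)^{1-p/2}.$$
*If $p=1$, then $R_n(\theta_\psi,\mathscr F)\lesssim n^{-1/2}+\delta_n$, so that* (i) *is attained.*

COROLLARY 1. *The following hold for every uniformly bounded system.*

(i) *If $\psi$ is bounded and $\inf\psi>0$, then $R_n(\theta_\psi,\mathscr F)=O(n^{-1/2})$ if and only if $c_m=O(m^{-1/4})$.*

(ii) *Estimators satisfying $\sup_{f\in\mathscr F}|nE_f(\hat\theta_n-\theta)^2-V(f)|\to0$ exist if and only if $c_m=o(m^{-1/4})$.*

COMMENT. Some assumption on the system is needed. If the $p_i$, $i\ge1$, are independent Gaussian variables, then $\mathscr F=\{1\}$.

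EXAMPLE 1. Take the trigonometric basis of $\mathbb L^2([0,1])$ and $c_m=m^{-\sigma}$, with $0<\sigma<\frac14$. In the usual order the rate is $n^{-4\sigma/(1+4\sigma)}$. Now give the functions $\sqrt2\cos(2\pi3^jx)$ the ranks which are not powers of 2, and give the other nonconstant basis functions the remaining ranks.

The coefficients of the second group have $\ell_1$ norm at most $\sum_j2^{-j\sigma}$. The lacunary part of $f$ is therefore bounded, uniformly over $\mathscr F$. By Sidon's theorem [Zygmund (1959), Chapter VI], the $\ell_1$ norm of its coefficients is at most a constant times its supremum norm. Hence Theorem 1 applies with $p=1$ and gives
$$R_n(\theta,\mathscr F)\approx\sqrt{\log n/n}.$$

2.2. *Characters.* Let $\mu$ be the Haar probability of a compact metrizable abelian group $G$. Let $\Lambda$ be an infinite set of nonconstant characters which is *symmetric*, that is, closed under conjugation. Its real system consists of the real elements of $\Lambda$ and of $\sqrt2\operatorname{Re}\gamma$, $\sqrt2\operatorname{Im}\gamma$ for each nonreal pair $\{\gamma,\bar\gamma\}\subset\Lambda$. Let $R_n^*(\sigma)$ be the supremum of $R_n(\theta,\mathscr F)$ over all orderings of this system, with $c_m=m^{-\sigma}$.

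For $1\le p<2$, the set $\Lambda$ is called *$p$-Sidon* [Edwards and Ross (1974)] if
$$\Big(\sum_\gamma|\hat g(\gamma)|^p\Big)^{1/p}\le C\|g\|_\infty$$
for all trigonometric polynomials $g$ with spectrum in $\Lambda$.

THEOREM 2. *The following are equivalent:*

(a) *$\Lambda$ is $p$-Sidon for some $p<2$.*

(b) *There is $\beta>0$ such that $R_n^*(\sigma)=O(n^{-\beta})$ for every $\sigma>0$.*

*More precisely,* (a) *implies* (b) *for every $\beta<1-p/2$, and* (b) *implies* (a) *for every $p>2/(1+\beta^2/60)$.*

COMMENTS.

1. The necessity of (a) rests on two priors. Random signs show that $\Lambda$ has few elements in any set generated by a few characters. Random translates show that a bounded polynomial has little energy outside one such set.

2. We do not determine the best $\beta$ for a general $\Lambda$. The next section shows that it can exceed $1-p/2$.

**3. Estimation of $\int\phi(f)$ for interactions of order $k$.**

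3.1. *Main results.* Let $\mu$ be uniform on $\{-1,1\}^N$ and let $\chi_S(x)=\prod_{i\in S}x_i$. For $2\le k\le N$, let $\mathscr F_{k,N}$ be the set of densities
$$f=\sum_{|S|\le k}a_S\chi_S,\qquad b_0\le f\le b_1.$$
These are truncated expansions of the kind introduced by Bahadur (1961). No decay of the coefficients is assumed. Constants may now depend on $k$ and on the bounds in H1 and in the following condition.

H2. The functions $\phi(\cdot,x)$ have $k+2$ continuous derivatives on $[b_0,b_1]$, and $\phi$ and these derivatives are bounded uniformly in $x$.

For $J\subset\{1,\dots,N\}$, write $S_Jf$ for the conditional expectation of $f$ given $(x_i)_{i\in J}$. Let $P_n$ and $P_n'$ be the empirical measures of two independent samples, and put
$$K_J(x,y)=\sum_{S\subset J,\ |S|\le k}\chi_S(x)\chi_S(y),\qquad\tilde f_J(y)=P_nK_J(\cdot,y).$$

Boundedness implies that $\|f-S_Jf\|_2^2\lesssim1/r$ for some $J$ of size $r$. We would like to find such a $J$ and apply (2.1) to it. The difficulty is that the useful values of $r$ may have $r^k\gg n$, so that $\tilde f_J$ is not even consistent. We therefore maximize
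$$W_J=P_n'\tilde f_J-\lambda\|\tilde f_J\|_2^2,\qquad\lambda=\frac{r^2\log N}{2n},\tag{3.1}$$
over the sets $J$ of size $r$ with $\|\tilde f_J\|_\infty\le C_0/\lambda$. Here $C_0$ is a large constant. Ordinary least squares validation would use $\lambda=\frac12$. The smaller penalty lets the criterion compare the biases of estimators whose variances are much larger.

THEOREM 3. *Let*
$$\tau=\Big(\frac{\sqrt{\log N}}n\Big)^{2/(k+3)}+\sqrt{\frac{\log N}n},\qquad\rho=\min\Big\{1,\frac{N^{k/2}}n,\tau\Big\}.$$
*Under* H2, $R_n(T,\mathscr F_{k,N})\lesssim n^{-1/2}+\rho$. *Under* H1, $R_n(T,\mathscr F_{k,N})\gtrsim n^{-1/2}+\rho$.

COROLLARY 2. *On $\{-1,1\}^{\mathbb N}$, let $(p_i)_{i\ge1}$ list the $\chi_S$ with $1\le|S|\le k$ by increasing $\max S$, and let $c_m=m^{-\sigma}$. Suppose that $\phi$ does not depend on $x$ and satisfies* H1 *and* H2. *Then, for $n\ge2$,*
$$R_n(T,\mathscr F)\approx\begin{cases}n^{-1/2},&\sigma\ge\frac14,\\[2pt] n^{-4\sigma/(1+4\sigma)},&\frac1{2k+2}\le\sigma<\frac14,\\[2pt] (\sqrt{\log n}/n)^{2/(k+3)},&0<\sigma<\frac1{2k+2}.\end{cases}$$

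COMMENTS.

1. This system is $p$-Sidon exactly for $p\ge2k/(k+1)$ [see Blei (2001)]. Theorem 1(ii) therefore gives only the exponent $1/(k+1)$.

2. The criterion (3.1) involves a search over $\binom Nr$ sets. We make no claim about estimators computable in polynomial time.

3.2. *Entropy estimation.* When $b_0>0$, the function $\phi(u)=u\log u$ satisfies H1 and H2. Consider pairwise interactions among as many variables as there are observations, so that $k=2$ and $N=n$. There are about $n^2/2$ coefficients, and (2.1) applied to all of them does not even give consistency for $\int f^2$. By Theorem 3, the minimax rate for both $\int f^2$ and $\int f\log f$ is $(\log n)^{1/5}n^{-2/5}$.

**4. Proofs.** For the upper bounds we use a fixed number of independent samples of size $n\ge2$. This changes only the constants.

For the lower bounds, call a random function $g$ with $\int g=0$ *$(n,\Delta)$-hidden* if
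$$\|g\|_\infty\le1\ \text{ and }\ \|g\|_2^2=\Delta\ \text{ a.s.},\qquad E\exp(n\langle g,g'\rangle)\le100,$$
where $g'$ is an independent copy of $g$. By Jensen's inequality, $tg$ is then $(n,t^2\Delta)$-hidden for $0\le t\le1$. Lemma A in the Appendix shows that, under H1, the risk is $\gtrsim\Delta$ over any class containing $1$ and $1\pm\kappa g$. It also gives all the lower bounds of order $n^{-1/2}$.

If $H$ is the size of the intersection of two independent uniform $r$-subsets of a set of size $m$, then
$$E\binom Hj\le\binom rj\Big(\frac rm\Big)^j.\tag{4.1}$$

4.1. *Proof of Theorem* 1.

LEMMA 1. *If $0<\delta\le\min(1,u_m)$, there is an $(n,\delta/(2A^2))$-hidden function in the span of $p_1,\dots,p_m$.*

PROOF. Let $r=\min(m,\lceil1/\delta\rceil)\le2/\delta$ and $\alpha^2=\delta/(2r)$. Put $h=\alpha\sum_{i\in I}\varepsilon_ip_i$, where $I$ is a uniform $r$-subset of $\{1,\dots,m\}$ and the $\varepsilon_i$ are independent random signs. Then $\|h\|_2^2=\delta/2$, $\|h\|_\infty\le A$ and
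$$Ee^{n\langle h,h'\rangle}=E(\cosh n\alpha^2)^H.$$
If $r=m$, this is at most $\exp(n^2\delta^2/(8m))\le e$, because $u_m^2\le m/n^2$.

Otherwise $r\ge1/\delta$. With $z=n\delta^2\le\log(1+m/n)$, we have $n\alpha^2\le z$ and $r^2\le4n/z$. By (4.1) and the inequality $\cosh z-1\le z(e^z-1)/2$,
$$E(\cosh z)^H\le\exp\Big(\frac{r^2}m(\cosh z-1)\Big)\le\exp\Big(\frac{2n}m(e^z-1)\Big)\le e^2.$$
Since $A\ge1$, the function $h/A$ is hidden. □

If also $\delta\le c_m^2$, the coefficients of this function satisfy the ellipsoid constraint. This proves (i).

For (ii), put $\hat a_i=P_np_i$ and
$$t^2=\frac{8A^2\log(e+m/n)}n,\qquad\hat M=\{0\}\cup\{1\le i\le m;\ |\hat a_i|>t\}.$$
Compute $\hat\theta_{\hat M}$ on a second sample. Hoeffding's inequality gives $P(|\hat a_i-a_i|>y)\le2e^{-ny^2/(2A^2)}$. Hence
$$E|\hat M|\le1+B(2/t)^p+2me^{-nt^2/(8A^2)}\lesssim n.$$
Moreover, $\|f-S_{\hat M}f\|_2^2\le c_{m+1}^2+Y$, where $Y=\sum_{1\le i\le m}a_i^2\mathbb 1\{|\hat a_i|\le t\}$. By Minkowski's inequality,
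$$(EY^2)^{1/2}\le\sum_{|a_i|\le2t}a_i^2+\sqrt2\sum_{|a_i|>2t}a_i^2e^{-na_i^2/(16A^2)}\lesssim\big(t^{2-p}+n^{-1+p/2}\big)\sum|a_i|^p.$$
Together with (2.1), this gives the first bound of (ii).

When $p=1$, take the largest $m$ with $u_m\le c_m^2$, or $m=0$ if there is none. Then $u_m\le\delta_n$, $c_{m+1}^2\le\delta_n$ and $t\lesssim n^{-1/2}+u_m$. □

4.2. *Proof of Corollary* 1. Sufficiency in (i) follows from (2.1) with $M=\{0,\dots,n\}$. If $c_m=o(m^{-1/4})$, there are integers $m_n=o(n)$ with $\sqrt n\,c_{m_n}^2\to0$. Then (2.1) and (2.2), with $M=\{0,\dots,m_n\}$, give sufficiency in (ii).

Suppose that $\sqrt m\,c_m^2$ is unbounded. Given $K\ge1$, choose $m\ge K$ with $\sqrt m\,c_m^2\ge K$, and let $n=\lfloor m/K\rfloor$. Then
$$\sqrt n\,\delta_n\ge\min\big(\sqrt{K/2},\sqrt{\log(1+K)}\big),$$
and Theorem 1 gives necessity in (i).

Suppose finally that $c_m^2\ge\varepsilon m^{-1/2}$ for infinitely many $m$, where $0<\varepsilon\le\frac12$. Apply Lemma 1 with $n=m$ and $\delta=\varepsilon n^{-1/2}$. Along this sequence the risk is $\gtrsim\varepsilon n^{-1/2}$ over $\{f\in\mathscr F;\ \|f-1\|_2^2\le n^{-1/2}\}$. On this set $V(f)\le4b_1n^{-1/2}\to0$, which proves necessity in (ii). □

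4.3. *Proof of Theorem* 2. Assume (a). Convolution with an approximate identity of nonnegative trigonometric polynomials extends the $p$-Sidon inequality to bounded functions with spectrum in $\Lambda$. Theorem 1(ii), with $m=\lceil n^{1/\sigma}\rceil$, then gives (b).

Assume (b) from now on. Let $g$ be $(n,\Delta)$-hidden, with spectrum in a fixed symmetric subset of $\Lambda$ of size $m$. Order the system so that this subset comes first. Then $m^{-\sigma}g$ satisfies the ellipsoid constraint, and Lemma A yields
$$\Delta\le C_\sigma m^{2\sigma}n^{-\beta}\qquad\text{for every }\sigma>0.\tag{4.2}$$

In this subsection, the *span* of characters $\gamma_1,\dots,\gamma_q$ is the set of products $\prod\gamma_j^{e_j}$ with $e_j\in\{-1,0,1\}$. Put $D=6/\beta$.

LEMMA 2. *Let $\gamma_1,\dots,\gamma_q$ be characters and $0<\eta\le1$. There is a probability density $\nu$ such that $|1-\hat\nu|\le\eta$ on their span, and such that $\hat\nu$ is nonzero at no more than $C(q/\eta)^D$ points of $\Lambda$.*

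PROOF. For $d\ge1$, let $\Pi_d$ be the set of products $\prod\gamma_j^{e_j}$ with integer exponents such that $\sum|e_j|\le d$. We first show that
$$m:=|\Lambda\cap\Pi_d|\lesssim(q\log7d)^{5/\beta}.\tag{4.3}$$
Assume $m\ge1$, and let $h=\sum\varepsilon_ip_i$ be the sum, with random signs, of the $m$ real functions attached to $\Lambda\cap\Pi_d$. Cut the circle into $7dm$ equal arcs. This partitions $G$, according to the values of the $\gamma_j$, into at most $(7dm)^q$ cells, and $h$ oscillates by at most $\sqrt2$ on each cell.

By Hoeffding's inequality at one point of each cell, $\|h\|_\infty^2\le mL$ with probability at least $\frac12$, where $L=Cq\log(7dm)\ge2$. Let $g$ be $h/\sqrt{mL}$ conditioned on this event. For $n=\lceil\sqrt m\rceil$,
$$Ee^{n\langle g,g'\rangle}\le4\exp\big(n^2/(2mL^2)\big)\le4e.$$
Thus $g$ is $(n,1/L)$-hidden. By (4.2) with $\sigma=\beta/8$, we have $m^{\beta/4}\lesssim q\log(7dm)$, and (4.3) follows.

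Now put
$$u=\frac1{4q}\sum_j|1-\gamma_j|^2\in[0,1],\qquad\nu=\frac{(1-u)^d}{\int(1-u)^d},\qquad t=\Big(\frac\eta{4q}\Big)^2.$$
The spectrum of $\nu$ lies in $\Pi_d$. On $\{u\le t\}$, every $\gamma$ in the span satisfies $|1-\gamma|\le2q\sqrt u\le\eta/2$.

Partition $G$ as before, using at most $7/\sqrt t$ arcs of length at most $\sqrt t$. A translate of the largest cell lies in $\{u\le t/4\}$, so this set has measure at least $(\sqrt t/7)^q$. Consequently
$$\int_{u>t}\nu\le e^{-3dt/4}(7/\sqrt t)^q\le\eta/4$$
for some $d\lesssim(q/\eta)^4$. Hence $|1-\hat\nu|\le\eta$ on the span, and (4.3) bounds the number of points. □

LEMMA 3. *Let $g$ be a real polynomial with $\|g\|_\infty\le1$, whose spectrum lies in $\Lambda$ and has at most $m$ elements. For each $n\ge1$ there is a set $F$ with $|F|\le C_1n^{5D}$ such that, for every $\sigma>0$,*
$$\sum_{\gamma\notin F}|\hat g(\gamma)|^2\le C_\sigma m^{2\sigma}n^{-\beta}.$$

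PROOF. Give each character the weight $|\hat g(\gamma)|^2$. The total weight is at most 1. As long as the span of some $2n^3$ characters carries remaining weight greater than $1/n$, remove that span. This stops after fewer than $n$ steps, so everything removed lies in the span of $2n^4$ characters.

Apply Lemma 2 to these characters with $\eta=1/n$, and set
$$F=\{\gamma\in\Lambda;\ \hat\nu(\gamma)\ne0\},\qquad g_1=\tfrac12(g-g*\nu),\qquad w=|\hat g_1|^2.$$
Then $|F|\le C_1n^{5D}$, $\|g_1\|_\infty\le1$, and $\hat g_1=\hat g/2$ outside $F$. We have $w\le|\hat g|^2$ everywhere, and $w\le|\hat g|^2/n^2$ on the removed set. Therefore
$$\text{every span of at most }2n^3\text{ characters has }w\text{-weight at most }2/n.\tag{4.4}$$
By (4.2), it suffices to show that a uniform random translate of $g_1$ is $(n,\|g_1\|_2^2)$-hidden. This amounts to
$$Z:=\int e^{nQ}\le100,\qquad\text{where }Q=\sum_\gamma w(\gamma)\gamma.$$
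The function $Q$ is real, at most 1, and has mean zero. Hence $Z\ge1$, and the density $\pi=e^{nQ}/Z$ is at most $e^n$.

We bound the large spectrum $\Sigma=\{\gamma\in\Lambda;\ |\hat\pi(\gamma)|\ge1/n\}$ as in Chang's lemma. Let $I\subset\Sigma$ be maximal with the property that no product $\prod_{\gamma\in I}\gamma^{e_\gamma}$, with $e_\gamma\in\{-1,0,1\}$ not all zero, equals 1. By maximality, $\Sigma$ lies in the span of $I$. Choose complex numbers $z_\gamma$ of modulus one such that $U=\sum_{\gamma\in I}\operatorname{Re}(z_\gamma\gamma)$ satisfies $\int U\pi\ge|I|/n$. By convexity and the defining property of $I$,
$$\int e^{U/n}\le\int\prod_{\gamma\in I}\Big(\cosh\tfrac1n+\operatorname{Re}(z_\gamma\gamma)\sinh\tfrac1n\Big)=\big(\cosh\tfrac1n\big)^{|I|}\le e^{|I|/(2n^2)}.$$
Jensen's inequality gives
$$\frac{|I|}{n^2}\le\log\int e^{U/n}\pi\le n+\frac{|I|}{2n^2},$$
so $|I|\le2n^3$. By (4.4), $\Sigma$ has $w$-weight at most $2/n$. Finally, since $\int\pi\log\pi\ge0$,
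$$\log Z=n\int Q\pi-\int\pi\log\pi\le n\sum_\gamma w(\gamma)|\hat\pi(\gamma)|\le n\Big(\frac2n+\frac1n\Big)=3.\qquad\square$$

We now prove (a). Since $\Lambda$ is symmetric, it is enough to consider a real polynomial $g$ with spectrum in $\Lambda$ and $\|g\|_\infty\le1$. For $0<\alpha\le1$, let $s$ be the number of its coefficients of modulus at least $\alpha$, and suppose that $s\ge2C_1$.

Apply Lemma 2 to these $s$ characters with $\eta=\frac12$. The polynomial $g*\nu$ is bounded by 1 and has a spectrum of size $\lesssim s^D$. At least $s$ of its coefficients have modulus at least $\alpha/2$. Apply Lemma 3 to $g*\nu$ with $n=\lfloor(s/(2C_1))^{1/(5D)}\rfloor$. At least $s/2$ of these coefficients lie outside $F$, so
$$s\alpha^2\le C_\sigma s^{2\sigma D-\beta/(5D)}.$$
Choose $\sigma$ such that $2\sigma D=\beta/(10D)=\beta^2/60$. We obtain
$$s\lesssim\alpha^{-2/(1+\beta^2/60)},$$
which is also true when $s<2C_1$. Summing over dyadic values of $\alpha$ bounds $\sum|\hat g(\gamma)|^p$ for every $p>2/(1+\beta^2/60)$. □

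4.4. *Proof of Theorem* 3. Write $\ell=\log N$. We use hypercontractivity in the following form: on polynomials of degree at most $k$, the norms $\|\cdot\|_q$ and $\|\cdot\|_2$ are equivalent for $1\le q<\infty$, with constants depending only on $k$ and $q$ [O'Donnell (2014), Section 9.5].

The first lemma is a consequence of known mixed-norm inequalities [see Blei (2001), and Dinur, Friedgut, Kindler and O'Donnell (2007) for a more robust approximation theorem]. Its proof uses Markov's inequality as in Filmus, Hatami, Keller and Lifshitz (2016).

LEMMA 4. *For $f\in\mathscr F_{k,N}$ and $1\le r\le N$, there is a set $J^*$ of size $r$ with $\|f-S_{J^*}f\|_2^2\lesssim1/r$.*

PROOF. The multilinear extension of $f$ is bounded by $b_1$ on $[-1,1]^N$. Fix a vertex $x$ and a set $I$, and multiply the coordinates in $I$ by $t\in[-1,1]$. Markov's inequality for the resulting polynomial in $t$ gives $|\sum_{i\in I}x_i\partial_if(x)|\le k^2b_1$. Hence $\sum_i|\partial_if(x)|\le2k^2b_1$, and hypercontractivity gives $\sum_i\|\partial_if\|_2\lesssim1$.

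Let $J^*$ index the $r$ largest terms of this sum. The other terms are $\lesssim1/r$, so
$$\|f-S_{J^*}f\|_2^2\le\sum_{i\notin J^*}\|\partial_if\|_2^2\lesssim1/r.\qquad\square$$

For a random variable $Y$, we write $Y\preceq y$ if $(E|Y|^q)^{1/q}\le C_qy$ for every $q\ge1$. By Hölder's inequality, such bounds can be multiplied.

LEMMA 5. *Let $r\ge1$ be an integer with $r^2\ell\le n$ and $r^{k+3}\ell\le n^2$. From two samples one can choose a set $\hat J$ with $|\hat J|\le r$ and $\|f-S_{\hat J}f\|_2^2\preceq1/r$.*

PROOF. If $r\ge N$, take all the coordinates. Otherwise call a set $J$ of size $r$ *admissible* if $\|\tilde f_J\|_\infty\le C_0/\lambda$. Let $\hat J$ maximize (3.1) over the admissible sets, with $\hat J=\varnothing$ if there is none. Note that $\lambda\le\frac12$.

Write $Pw=\int wf$ and put
$$h_J=\tilde f_J-S_Jf,\qquad e_J=\|f-S_Jf\|_2^2,\qquad Z=(1-2\lambda)(P_n-P)+(P_n'-P).$$
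Since $\langle S_Jf,h_J\rangle=(P_n-P)S_Jf$, we have
$$W_J=W-(1-\lambda)e_J-Z(f-S_Jf)+(P_n'-P)h_J-\lambda\|h_J\|_2^2,\tag{4.5}$$
where $W=(1-\lambda)\|f\|_2^2+Zf$ does not depend on $J$.

For a fixed function $w$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$|(P_n-P)w|\le\|w\|_2\sqrt{2b_1x/n}+\|w\|_\infty x/n.\tag{4.6}$$
Take $x=r\ell+r$, so that $x/n\le6\lambda/r$. There are at most $e^{r\ell}$ sets $J$. We have $\|f-S_Jf\|_\infty\le b_1$ for all of them, and $\|h_J\|_\infty\lesssim1/\lambda$ for the admissible ones. Apply (4.6) to $f-S_Jf$ in both samples, and to $h_J$ in the second sample conditionally on the first. Outside an event of probability $6e^{-r}$, every admissible $J$ satisfies
$$|Z(f-S_Jf)|\le\frac{e_J}4+\frac Cr,\qquad|(P_n'-P)h_J|\le\lambda\|h_J\|_2^2+\frac Cr.\tag{4.7}$$

We next check that $J^*$ is admissible. The kernel $K_{J^*}$ has $m\lesssim r^k$ terms. Each of the $2^r$ functions $K_{J^*}(\cdot,y)$ has $\mathbb L^2$ norm $\sqrt m$ and supremum norm $m$. By (4.6) with $x=2r$, outside an event of probability $2e^{-r}$,
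$$\|\tilde f_{J^*}\|_\infty\lesssim1+\sqrt{mr/n}+mr/n\lesssim1+r^{k+1}/n\lesssim1/\lambda.$$
The last step uses $r^{k+3}\ell\le n^2$. The constants here depend only on $k$ and $b_1$, and they fix the choice of $C_0$.

Outside the two exceptional events, $W_{\hat J}\ge W_{J^*}$. By (4.5), (4.7) and Lemma 4,
$$e_{\hat J}\lesssim1/r+\lambda\|h_{J^*}\|_2^2.$$
Now $h_{J^*}$ is an average of $n$ independent centered elements of $\mathbb L^2$ of norm at most $2\sqrt m$. The bounded differences inequality gives $\|h_{J^*}\|_2^2\preceq m/n$, and $\lambda m/n\lesssim r^{k+2}\ell/n^2\le1/r$. On the exceptional events, whose probability is at most $8e^{-r}$, we use $e_{\hat J}\le b_1^2$. □

*Upper bound.* If $\rho=1$, a constant estimator suffices. Assume that $\rho<1$, which implies $\ell\le n$.

We first build a preliminary estimator. The integer $r_0=\lfloor\min(n^{1/(k+1)},\sqrt{n/\ell})\rfloor$ satisfies the conditions of Lemma 5. Let $\hat J_0$ be the resulting set, let $\hat f$ be $\tilde f_{\hat J_0}$ computed on a new sample, and put $u=f-\hat f$. Then
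$$\|u\|_2^2\preceq\frac1{r_0}+\frac{r_0^k}n\lesssim\epsilon:=n^{-1/(k+1)}+\sqrt{\ell/n}.$$
In particular, $\|u\|_2\preceq1$. Note also that $\epsilon\lesssim\sqrt\tau$.

We next choose a set $J\supset\hat J_0$. If $N^{k/2}/n\le\tau$, take all the coordinates. Otherwise let $r\ge r_0$ be the largest integer allowed in Lemma 5, so that $1/r\approx\tau=\rho$, and take $J=\hat J\cup\hat J_0$. Let $M=\{S\subset J;\ |S|\le k\}$. In both cases,
$$\frac{\sqrt{|M|}}n\lesssim\rho,\qquad\|f-S_Jf\|_2^2\preceq\rho,\qquad\|f-S_Jf\|_2\,\|u\|_2^2\preceq\rho.\tag{4.8}$$
Indeed, $S_Jf=f$ in the first case, while $|M|\lesssim r^k$ and $\epsilon\lesssim\sqrt\rho$ in the second.

Extend $\phi(\cdot,x)$ to the real line so that it and its first $k+2$ derivatives remain uniformly bounded. With $\psi_j=\phi^{(j)}(\hat f,\cdot)/j!$, Taylor's formula reads
$$T(f)=\sum_{j=0}^{k+1}\int\psi_ju^j+\Gamma.$$
Since $u$ has degree at most $k$, hypercontractivity gives
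$$|\Gamma|\lesssim\|u\|_2^{k+2}\preceq\epsilon^{(k+2)/2}\lesssim n^{-1/2}+\ell/n\le n^{-1/2}+\rho.$$
We estimate the terms of the sum on new samples, working conditionally on $\hat f$ and $J$.

The terms with $j\le2$ consist of known quantities, of $\int(\psi_1-2\psi_2\hat f)f$ and of $\int\psi_2f^2$. An empirical mean estimates the linear functional with variance $\lesssim(1+\|\hat f\|_2^2)/n$. Laurent's estimator on $M$ estimates the quadratic one. By (2.1) and (4.8), the resulting root mean squared error is $\lesssim n^{-1/2}+\rho$.

For $j\ge3$, let $v=S_Ju=S_Jf-\hat f$. From $j$ independent samples, form copies $v+h_1,\dots,v+h_j$ of $\tilde f_J-\hat f$, and use the estimator
$$\int\psi_j\,(v+h_1)\cdots(v+h_j).$$
Its conditional mean is $\int\psi_jv^j$. Since $u-v=f-S_Jf$ and $\|v\|_2\le\|u\|_2$, hypercontractivity and (4.8) give
$$\Big|\int\psi_j(u^j-v^j)\Big|\lesssim\|f-S_Jf\|_2\,\|u\|_2^{j-1}\preceq\rho.$$

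Up to relabeling, the centered part of the estimator is a sum of fewer than $2^j$ terms $\int wh_1\cdots h_i$, where $1\le i\le j$, $w=\psi_jv^{j-i}$ and $\|w\|_2\preceq1$. The coefficient vectors of the $h_l$ are independent and centered, with covariance matrices at most $b_1/n$ times the identity. The conditional second moment of such a term is therefore at most
$$\Big(\frac{b_1}n\Big)^i\sum_{S_1,\dots,S_i\in M}\Big(\int w\chi_{S_1}\cdots\chi_{S_i}\Big)^2=\Big(\frac{b_1}n\Big)^i\iint K_J(x,y)^iw(x)w(y).$$
For $i=1$ this is at most $b_1\|w\|_2^2/n$. For $i\ge2$, use $2|w(x)w(y)|\le w(x)^2+w(y)^2$ and the hypercontractive bound $\|K_J(x,\cdot)\|_i\lesssim\sqrt{|M|}$. The expression is then
$$\lesssim\|w\|_2^2\big(\sqrt{|M|}/n\big)^i\lesssim\|w\|_2^2\,\rho^2.$$
Taking expectations and adding the terms proves the upper bound.

*Lower bound.* Let
$$\delta=\min\Big\{1,\frac{N^{k/2}}n,\Big(\frac{\sqrt\ell}n\Big)^{2/(k+3)}\Big\},\qquad r=\min\big(N,\max(k,\lceil1/\delta\rceil)\big),\qquad\Delta=\zeta\delta,$$
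where $\zeta>0$ is a small constant depending on $k$. Choose a uniform $r$-subset $J$ and independent signs, and put
$$h=\Big(\Delta\Big/\binom rk\Big)^{1/2}\sum_{S\subset J,\ |S|=k}\varepsilon_S\chi_S.$$
Then $\|h\|_2^2=\Delta$. By Hoeffding's inequality at $2^r$ points, with probability at least $\frac12$,
$$\|h\|_\infty^2\le4r\Delta\le4k\zeta\le1.$$

Let $H=|J\cap J'|$. Averaging over the signs gives
$$Ee^{n\langle h,h'\rangle}\le Ee^{\omega H^k},\qquad\omega=k^{2k}n^2\Delta^2/r^{2k}.$$
Put $t_0=e^3r^2/N$. Since $n^2\delta^2\le N^k$, we have $\omega t_0^k\le1$ when $\zeta$ is small. For an integer $t$ with $t_0<t\le r$, (4.1) gives
$$P(H\ge t)\le e^{-tL(t)},\qquad L(t)=\log\frac{Nt}{er^2}>2.$$
We claim that $\omega t^{k-1}\le L(t)/2$ in this range. As $t^{k-1}/L(t)$ increases there, it suffices to consider $t=r$.

If the range is not empty, then $N/r>e^3$. Hence $r\ge1/\delta$ and $L(r)\ge\frac23\log(N/r)$. By the definition of $\delta$,
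$$n^2\delta^2\le\min(N^k,r^{k+1}\ell)\le(k+1)\,r^{k+1}\log(N/r).$$
The last inequality holds because either $N^k\le r^{k+1}$ or $\ell\le(k+1)\log(N/r)$. The claim follows for small $\zeta$.

Consequently $Ee^{\omega H^k}\le e+\sum_{t\ge1}e^{-t}\le4$. Conditioned on $\|h\|_\infty\le1$, the function $h$ is $(n,\zeta\delta)$-hidden, and the risk is $\gtrsim\delta$.

This proves the lower bound unless the second term of $\tau$ exceeds the first. In that case $n^{k-1}<\ell^{k+1}$, so $n\le\ell^3$ and $\log(1+N/n)\gtrsim\ell$. Lemma 1, applied to the $N$ coordinate functions, shows that the risk is $\gtrsim\min(1,\sqrt{\ell/n})\ge\rho/2$. □

4.5. *Proof of Corollary* 2. The number of $p_i$ which depend only on the first $N$ coordinates is $\approx N^k$. The density $f_N$ of these coordinates belongs to $\mathscr F_{k,N}$ and satisfies $\int\phi'(f_N)(f-f_N)=0$. Hence
$$|T(f)-T(f_N)|\lesssim\|f-f_N\|_2^2\lesssim N^{-2k\sigma}.$$
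By Theorem 3, $R_n(T,\mathscr F)\lesssim n^{-1/2}+\rho+N^{-2k\sigma}$ for every $N\ge k$. The two choices $N^k\approx n^{2/(1+4\sigma)}$ and $N\approx n^{1/\sigma}$ give
$$R_n(T,\mathscr F)\lesssim n^{-1/2}+\min\Big\{n^{-4\sigma/(1+4\sigma)},\ \big(\sqrt{\log n}/n\big)^{2/(k+3)}\Big\}.$$

For the first choice of $N$, the quantity $\delta$ of Section 4.4 has the order of this minimum, and $\delta\lesssim N^{-2k\sigma}$. A fixed multiple of the hidden function built there therefore satisfies the ellipsoid constraint, which gives the matching lower bound. It remains to observe that $4\sigma/(1+4\sigma)\ge2/(k+3)$ exactly when $\sigma\ge1/(2k+2)$. □

## APPENDIX

**Reduction to testing.** Let $P$ and $Q$ be mixtures of laws of the sample, over densities with $T\le t$ and $T\ge t+s$ respectively. If $\int(dQ/dP)^2\,dP\le K$, the two error probabilities of any test add up to at least $1/(2K)$ [Tsybakov (2009), Section 2.4]. Comparing an estimator with $t+s/2$ shows that the minimax risk is at least $s/(4\sqrt K)$.

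LEMMA A. *Assume* H1, *and let $\mathscr G$ be a class of densities.*

(i) *If $g$ is $(n,\Delta)$-hidden and $\mathscr G$ contains $1$ and, almost surely, $1\pm\kappa g$, then $R_n(T,\mathscr G)\ge\kappa^3\Delta/160$.*

(ii) *If $\mathscr G$ contains $1+tp_1$ for all $|t|\le t_0$, where $0<t_0\le\kappa/A$, then $R_n(T,\mathscr G)\gtrsim\kappa t_0^2n^{-1/2}$.*

PROOF. (i) Replacing $g$ by $-g$ if necessary, we may assume that $\int\phi'(1,\cdot)g\ge0$ with probability at least $\frac12$. On this event, $T(1+\kappa g)-T(1)\ge\kappa^3\Delta/2$. Let $P$ be the law of the sample under the density 1, and let $Q$ be the mixture of its laws under $1+\kappa g$, conditioned on the event. Then
$$\int(dQ/dP)^2\,dP\le4E\big(1+\kappa^2\langle g,g'\rangle\big)^n\le4Ee^{n\kappa^2\langle g,g'\rangle}\le400.$$

(ii) The function $t\mapsto T(1+tp_1)$ has second derivative at least $\kappa$. Its derivative therefore has modulus at least $\kappa t_0/2$ on one of the intervals $[t_0/2,t_0]$ and $[-t_0,-t_0/2]$. Take two points of that interval at distance $t_0/(2\sqrt n)$. The two values of $T$ differ by at least $\kappa t_0^2/(4\sqrt n)$. Both densities are at least $\frac12$, so we may take $K=(1+1/n)^n\le e$. □
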